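\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathcal{R}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\ch}{char}

\title{\textbf{\Large How to Separate Black-Box Secret Sharing from\\ Linear Secret Sharing over Every Field}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A black-box secret sharing scheme is defined over the integers, so it gives a linear scheme over every field. We show that the passage in the other direction can have superpolynomial cost. For infinitely many $n$, there is an access structure on $n$ participants that has, over every field, a linear scheme with shares of $n^{o(1)}$ field elements, while every black-box scheme for it has information ratio at least $n^{(\log n)^{1/10}}$, however long the secret is. For each $t\geq2$, the method also separates linear schemes in the characteristics dividing $t$ from those in all other characteristics, in both directions and with the same bounds. For partial access structures, which leave some sets unconstrained, the gap between fields and integers grows to one field element against $2^{n^{1/150}}$.
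\end{abstract}

\section{Introduction}

In \emph{secret sharing}, a dealer gives a \emph{share} to each of $n$ participants. The sets in a prescribed \emph{access structure} must be able to compute the secret, and the remaining sets must learn nothing. The length of the longest share divided by the length of the secret is the \emph{information ratio}. Most known schemes are \emph{linear} over a field. Sometimes, however, the secret lies in a group of unknown order, or in a ring such as $\Z/2^k$. One then uses a \emph{black-box scheme}: an integer matrix that shares secrets from every finite abelian group \cite{DF,CF,CFIK}.

The characteristic of the field affects the cost of linear schemes. Jafari and Khazaei \cite{JK} showed this for the ports of the Fano and non-Fano matroids. Pe\~na-Macias \cite{Pena} turned their argument into a method for finding \emph{characteristic-dependent linear rank inequalities}, which had earlier been used in network coding \cite{BKL}. For every $t\geq2$, that paper gives ports that need ratio at least $\frac{t+2}{t+1}$ when the characteristic does not divide $t$, and ports that need ratio at least $\frac{t+3}{t+2}$ when it does. For growing families and one-symbol secrets, Beimel and Weinreb \cite{BW} proved a superpolynomial gap between any two characteristics, and Pitassi and Robere \cite{PR} an exponential one.

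Each of these bounds is also a bound for black-box schemes, since an integer matrix can be read in any field. This raises a local-to-global question: \emph{is a bad characteristic the only obstacle to efficient secret sharing over the integers?} The basic examples suggest that it is. An access structure that is ideal over $\mathrm{GF}(2)$ and $\mathrm{GF}(3)$ is a port of a regular matroid, and so is ideal over $\Z$ \cite{BC,Tutte}. Threshold structures have black-box schemes of logarithmic ratio \cite{CF}, and for one-symbol secrets this cost already occurs over $\mathrm{GF}(2)$ \cite{KW}.

\textbf{Contributions.} We answer the question in the negative. Fix $t\geq2$. For infinitely many $n$, we construct three access structures on $n$ participants (Theorem \ref{thm:main}). Call a structure \emph{easy} over a field if it has a linear scheme with a one-symbol secret and shares of $n^{o(1)}$ symbols. Call it \emph{hard} over a ring if every linear scheme, with a secret of any length, has information ratio at least $n^{(\log n)^{1/10}}$. The bounds are uniform in the field.
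\begin{description}
\item[(i)] The first is easy in all characteristics dividing $t$ and hard in all the others.
\item[(ii)] The second is hard in all characteristics dividing $t$ and easy in all the others.
\item[(iii)] The third is easy over \emph{every} field and hard over $\Z$. It is already hard over $\Z/2^k$ for some $k=n^{o(1)}$.
\end{description}
For prime $t$, the separation in \cite{PR} is larger than (i). As far as we know, (i) is new when $t$ has two distinct prime factors, and (ii) and (iii) are new. For example, $t=6$ shows that the theorem on $\mathrm{GF}(2)$ and $\mathrm{GF}(3)$ has no analogue for polynomial share size. For partial access structures we make (iii) exponential (Theorem \ref{thm:partial}). We do not know whether an exponential gap holds for ordinary access structures. All our lower bounds concern linear schemes.

We use Razborov's rank method \cite{Raz,Gal}, applied to designs \cite{Buss} through the lifting technique of \cite{PR,Lift}. Two further ingredients are needed. First, lifting prescribes the status of only some sets of participants, and the efficient schemes over different fields disagree on the other sets. We compose the lifted problem with itself along a tree, and declare a set qualified as soon as any node receives an unexpected input. This test is expensive, but its cost is added across the levels, whereas the lower bound is multiplied. Second, (iii) requires a lower bound that is false over every field. We obtain it from flows with values in $\Z/2\times\Z[1/2]$, a ring that maps to every field but not to $\Z/4$. The proofs are self-contained, apart from standard closure properties of linear schemes.

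\textbf{Organization of the work.} Sections 2 and 3 collect the facts about ranks, designs and secret sharing that we need. Section 4 gives the general construction and ends with a theorem summarizing it. Section 5 applies that theorem to flows, and derives the separations and the corresponding rank inequalities.

\section{Ranks and Designs}

Throughout, $\R$ is a field or a ring $\Z/p^k$ with $p$ prime. Logarithms have base $2$, and $[\![S]\!]$ is $1$ if the statement $S$ holds and $0$ otherwise. Characteristic zero counts as not dividing $t$.

The \emph{rank} $\rk M$ of a matrix over $\R$ is the least $\rho$ such that $M$ is a sum of $\rho$ products of a column by a row. It is subadditive, and it does not change when rows or columns are repeated. The rank of an entrywise product is at most the product of the ranks.

\begin{lem}\label{lem:rank}
Let $M$ be a matrix over $\R$ with $s$ columns. Suppose that $WM=\kappa I_s$ for some matrix $W$ and some nonzero $\kappa\in\R$. Then $\rk M=s$. Moreover, there are $s$ rows of $M$ forming a matrix $M'$ such that $W'M'=\kappa I_s$ for some $W'$.
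\end{lem}
\begin{proof}
Over $\R$, a submodule of a module with $\rho$ generators is itself generated by $\rho$ elements. The row module of $M$ contains $(\kappa\R)^s$, which needs $s$ generators. Hence $\rk M=s$. The row module lies in $\R^s$, so it is generated by $s$ elements. Since $\R$ is local, Nakayama's lemma allows us to choose them among the rows.
\end{proof}

A \emph{system} $\Phi$ consists of finitely many variables $z_e$ with values in a set $\Lambda$, and finitely many constraints. Each constraint $c$ is a condition on the variables indexed by a set $E_c$. The system is \emph{Boolean} if $\Lambda=\{0,1\}$.

\begin{defn}
A \emph{local refutation} of $\Phi$ over a field $\F$ is a family of $\F$-valued functions $\varphi_c$ with $\sum_c\varphi_c(z)=1$ for every assignment $z$, such that $\varphi_c$ depends only on the variables in $E_c$ and vanishes whenever $c$ is satisfied.

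A \emph{design of degree $\Delta$} for $\Phi$ over $\R$ is a finitely supported integer-valued function $\psi$ on assignments with the following property. If $c$ is a constraint, and $f$ is an $\R$-valued function that depends only on the variables in $E_c$ and fewer than $\Delta$ others, and $f$ vanishes whenever $c$ is satisfied, then
\[
\sum_z\psi(z)f(z)=0.
\]
The integer $\sum_z\psi(z)$ is the \emph{mass} of $\psi$.
\end{defn}

A system with a local refutation is unsatisfiable. The next lemma replaces large values by blocks of bits. The degree grows in proportion to the length of the blocks, which will be essential.

\begin{lem}\label{lem:bits}
Let $\psi$ be an integer-valued function supported on at most $2^u$ assignments of $\Phi$, where $u\geq1$ is an integer. There is a Boolean system $\Phi'$, with the same number of constraints and with each variable replaced by a block of $10u$ bits, such that
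\begin{description}
\item[(i)] if $\Phi$ has a local refutation over $\F$, then so does $\Phi'$;
\item[(ii)] if $\psi$ is a design of degree $\Delta$ over $\R$, then $\Phi'$ has a design over $\R$ of degree $u\Delta$ and the same mass.
\end{description}
\end{lem}
\begin{proof}
Let $\Lambda_e$ be the set of values of the variable $e$ on the support of $\psi$. A Hamming ball of radius $2u$ in $\{0,1\}^{10u}$ has at most $2^{8u}$ points. A greedy choice therefore gives pairwise disjoint balls of radius $u$, one for each $a\in\Lambda_e$. Decode the strings in the ball of $a$ as $a$, and decode the other strings arbitrarily. The constraints of $\Phi'$ are those of $\Phi$ applied to the decoded values. Composing a local refutation with the decoding proves (i).

Let $w$ be the centre of the ball of $a$, and let $w^U$ be $w$ with the bits in $U$ flipped. If $f$ depends on at most $u$ bits of the block, its differences of order greater than $u$ vanish. Thus
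\[
f(0)=\sum_{U\subseteq\operatorname{supp}w,\ |U|\leq u}\ \sum_{U'\subseteq U}(-1)^{|U\setminus U'|}f(w^{U'}).
\]
This gives integer weights $\lambda_{e,a}$, supported on the ball, with $\sum_z\lambda_{e,a}(z)f(z)=f(0)$ for all such $f$. In particular, the weights add up to $1$. Hence
\[
\psi'(z)=\sum_y\psi(y)\prod_e\lambda_{e,y_e}(z_e)
\]
has the same mass as $\psi$. Here $z_e$ denotes a whole block.

Let $f$ depend on the blocks in $E_c$ and fewer than $u\Delta$ other bits, and vanish when $c$ is satisfied. Outside $E_c$, fewer than $\Delta$ blocks contain more than $u$ of these bits. The function
\[
\tilde f(y)=\sum_zf(z)\prod_e\lambda_{e,y_e}(z_e)
\]
depends only on the values $y_e$ for these blocks and for $e\in E_c$. It vanishes when $y$ satisfies $c$. Extend it by zero when one of those values is outside $\Lambda_e$. Then $\sum_z\psi'(z)f(z)=\sum_y\psi(y)\tilde f(y)=0$.
\end{proof}

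\section{Secret Sharing}

An \emph{access structure} on a finite set of participants is an upward closed family of \emph{qualified} sets. All the other sets are \emph{forbidden}. A \emph{partial access structure} specifies some qualified sets and some forbidden sets, and asks nothing of the rest.

\begin{defn}\label{def:scheme}
A \emph{linear scheme} over a commutative ring consists of a matrix $G_0$ with $d\geq1$ rows and, for each participant $j$, a matrix $G_j$ with $\ell_j$ rows, all with the same number of columns, such that
\begin{description}
\item[(i)] for each qualified set $A$ there are matrices $U_j$ with $G_0=\sum_{j\in A}U_jG_j$;
\item[(ii)] for each forbidden set $B$ there is a matrix $K$ with $G_0K=I_d$ and $G_jK=0$ for all $j\in B$.
\end{description}
Its \emph{information ratio} is $\max_j\ell_j/d$.
\end{defn}

For a random vector $w$, the secret is $G_0w$ and the share of $j$ is $G_jw$. A \emph{black-box scheme} is a linear scheme over $\Z$. For $d=1$, these are the integer span programs of Cramer and Fehr \cite{CF}, who show that they correspond to schemes working over every finite abelian group. Reduction turns a black-box scheme into a linear scheme over any $\R$, with the same $d$ and $\ell_j$.

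Over a field and for $d=1$, every set satisfies exactly one of (i) and (ii), so any choice of matrices realizes some access structure. We use three standard operations on such schemes \cite{BL,KW}. For the union of access structures, share the secret independently under each one. For their intersection, write the secret as a sum of random terms and share one term under each. In both cases the share sizes add. Finally, a participant can be replaced by an access structure, by sharing each symbol of its share again. In this case the share sizes multiply.

The following is the rank method of \cite{Raz,Gal}, stated over $\R$. Rank methods were applied to long secrets over fields in \cite{BBPT}. Given families of sets $(A(a))_{a\in\mathcal A}$ and $(B(b))_{b\in\mathcal B}$, an $\mathcal A\times\mathcal B$ matrix $M$ and a participant $j$, put
\[
M^{j}(a,b)=M(a,b)\,[\![j\in A(a)]\!]\,[\![j\notin B(b)]\!].
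\]

\begin{prop}\label{prop:rank}
Let the sets $A(a)$ be qualified and the sets $B(b)$ forbidden. Suppose that, over $\R$, we have $WM=\kappa I$ with $\kappa\neq0$, and $\rk M^j\leq\eta|\mathcal B|$ for every $j$. Then every linear scheme over $\R$ satisfies $d\leq\eta\sum_j\ell_j$.
\end{prop}
\begin{proof}
Choose $U_j(a)$ and $K(b)$ as in Definition \ref{def:scheme}, with $U_j(a)=0$ for $j\notin A(a)$. Then $I_d=\sum_jU_j(a)G_jK(b)$, and the term $j$ vanishes unless $j\in A(a)\setminus B(b)$. Therefore
\[
M(a,b)I_d=\sum_jM^j(a,b)\,U_j(a)G_jK(b).
\]
Regard both sides as block matrices indexed by $(a,b)$. The left side has rank $d|\mathcal B|$ by Lemma \ref{lem:rank}. The term $j$ on the right is an entrywise product of matrices of ranks at most $\eta|\mathcal B|$ and $\ell_j$.
\end{proof}

\section{Producing access structures}

Fix an unsatisfiable Boolean system $\Phi$ with $\nu\geq1$ variables and $N$ constraints, and an integer $r\geq\nu$. Put
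\[
X=\{1,\dots,r\}^{\nu},\qquad Y=\{0,1,\dots,r\}^{\nu},\qquad
P=\{(c,\xi):\xi\in\{1,\dots,r\}^{E_c}\},
\]
where $c$ ranges over the constraints. A pair $(y,x)\in Y\times X$ defines the assignment $z(y,x)_e=[\![y_e=x_e]\!]$. Likewise, $z(y,\xi)$ assigns the variables in $E_c$. Define
\[
T_x=\{(c,\xi)\in P:\xi=x|_{E_c}\},\qquad
V_y=\{(c,\xi)\in P:z(y,\xi)\text{ violates }c\}.
\]
We have $|T_x|=N$. Also, $T_x\cap V_y\neq\emptyset$, because $\Phi$ is unsatisfiable. Let $\Gamma_0(\Phi,r)$ be the partial access structure on $P$ whose qualified sets are the $V_y$ and whose forbidden sets are the $P\setminus T_x$.

The next lemma adapts the lifting argument of \cite{PR,Lift}. The mass is not required to be invertible.

\begin{lem}\label{lem:lift}
\leavevmode
\begin{description}
\item[(i)] If $\Phi$ has a local refutation over $\F$, then $\Gamma_0(\Phi,r)$ has a linear scheme over $\F$ with $d=1$ and all $\ell_j=1$.
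\item[(ii)] If $\Phi$ has a design over $\R$ of degree $\Delta$ and mass $\kappa$, then there are a $Y\times X$ matrix $M$ and a matrix $W$ over $\R$ such that $WM=\kappa I$ and $\rk M^j\leq(\nu/r)^{\Delta}|X|$ for all $j\in P$.
\end{description}
\end{lem}
\begin{proof}
For (i), let $G_j$ be the row $([\![j\in T_x]\!])_{x\in X}$, and let $G_0$ be the row of ones. The column $x$ shows that $P\setminus T_x$ satisfies the condition for forbidden sets. For every $y$,
\[
\sum_{(c,\xi)\in V_y}\varphi_c(z(y,\xi))\,G_{(c,\xi)}=G_0,
\]
since the entry $x$ on the left is $\sum_c\varphi_c(z(y,x))=1$.

For (ii), define
\begin{align*}
M(y,x)&=\sum_z\psi(z)\prod_e\bigl([\![y_e=x_e]\!]-(1-z_e)\bigr),\\
W(x',y)&=\prod_e\bigl([\![y_e=x'_e]\!]-[\![y_e=0]\!]\bigr).
\end{align*}
Summing over each $y_e$ separately gives $WM=\kappa I$.

Let $j=(c,\xi)\in V_y\cap T_x$, and let $\alpha=z(y,\xi)$, which violates $c$. Only assignments with $z|_{E_c}=\alpha$ contribute to $M(y,x)$. Up to a sign depending on $\alpha$, expansion of the product gives
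\[
M(y,x)=\sum_{S\cap E_c=\emptyset}(-1)^{|S|}
\Bigl(\sum_z\psi(z)[\![z|_{E_c}=\alpha]\!]\prod_{e\in S}(1-z_e)\Bigr)
\prod_{e\notin E_c\cup S}[\![y_e=x_e]\!].
\]
The inner sum vanishes when $|S|<\Delta$. Thus each row of $M^j$ is a sum of functions of $x$, each of which ignores some $\Delta$ coordinates. All such functions lie in a module with at most $\binom{\nu}{\Delta}r^{\nu-\Delta}\leq(\nu/r)^\Delta|X|$ generators.
\end{proof}

We now build an access structure whose definition mentions no field. Add a new element $\bar j$ for each $j\in P$, and put
\[
Q=P\cup\{\bar j:j\in P\},\qquad m=|Q|,\qquad
\widehat V_y=V_y\cup\{\bar j:j\in P\setminus V_y\}.
\]
For $Z\subseteq Q$, let $g(Z)=1$ if $Z$ contains some $\widehat V_y$, and $g(Z)=0$ otherwise. Call $Z$ \emph{admissible} if it is contained in some $\widehat V_y$ or in some $Q\setminus T_x$.

\begin{defn}
For $D\geq1$, the participants of $\Gamma_D(\Phi,r)$ are the $m^D$ words of length $D$ over $Q$. Given a set of participants, give its members the value $1$ and the other participants the value $0$. Recursively, give each shorter word $v$ the value $g(Z_v)$, where
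\[
Z_v=\{j\in Q:vj\text{ has value }1\}.
\]
The set is qualified if the empty word has value $1$, or if some $Z_v$ is not admissible.
\end{defn}

This family is upward closed, because $g$ is monotone and subsets of admissible sets are admissible. We view the words as the nodes of a tree, and call $Z_v$ the \emph{input} of $v$.

\begin{lem}\label{lem:upper}
If $\Phi$ has a local refutation over $\F$, then $\Gamma_D(\Phi,r)$ has a linear scheme over $\F$ with $d=1$ and all $\ell_j\leq2^{D+1}(r+1)^{\nu}$.
\end{lem}
\begin{proof}
The matrices of Lemma \ref{lem:lift}(i) realize some access structure on $P$. Let $g_\F(Z)=1$ if $Z\cap P$ belongs to that structure and $Z$ meets every pair $\{j,\bar j\}$, and let $g_\F(Z)=0$ otherwise. Then $g_\F$ has a scheme with at most two symbols per participant.

The functions $g$ and $g_\F$ agree on admissible sets. Both equal $1$ on $\widehat V_y$. Both vanish on its proper subsets, which have fewer than $|P|$ elements. Both vanish on subsets of $Q\setminus T_x$.

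Consequently, replacing $g$ by $g_\F$ does not change $\Gamma_D$. Indeed, if all inputs in the original evaluation are admissible, the two evaluations coincide. Otherwise, take a longest word $v$ whose input is not admissible. The evaluations coincide at all proper descendants of $v$, so $v$ has the same input in both, and both accept.

A set is inadmissible exactly when it meets the complement of every $\widehat V_y$ and meets every $T_x$. This condition has a scheme with at most $s=|X|+|Y|$ symbols per participant. The $g_\F$-value of a node of height $h$ costs at most $2^h$ symbols per leaf, so the test at that node costs at most $s2^{h-1}$. Each leaf has one ancestor of each height. Its total share size is therefore at most
\[
2^D+s\sum_{h=1}^D2^{h-1}\leq(s+1)2^D\leq2^{D+1}(r+1)^\nu.\qedhere
\]
\end{proof}

In the usual lower bound for a composition, a forbidden set contains all the leaves of certain subtrees. Such a set could fail our test. We instead put a carefully chosen qualified set in each of those subtrees, and use an identity matrix there. Identity blocks play a similar role in the work of de Rezende et al.\ on semi-monotone composition \cite{KRW}.

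\begin{lem}\label{lem:lower}
Suppose that $\Phi$ has a design over $\R$ of degree $\Delta$ and mass $\kappa$, and that $\kappa^{1+N+\dots+N^{D-1}}\neq0$ in $\R$. Then every linear scheme for $\Gamma_D(\Phi,r)$ over $\R$ satisfies $d\leq(\nu/r)^{\Delta D}\sum_j\ell_j$.
\end{lem}
\begin{proof}
Put $\eta=(\nu/r)^\Delta$. By Lemmas \ref{lem:lift} and \ref{lem:rank}, there are a set $Y'\subseteq Y$ with $|Y'|=|X|$, a $Y'\times X$ matrix $M$, and a matrix $W$, such that $WM=\kappa I$ and $\rk M^j\leq\eta|X|$ for all $j\in P$.

We define index sets $\mathcal A_h,\mathcal B_h$, and sets $A(a),B(b)$ of words of length $h$. For $h=0$, each index set has one element, $A(a)$ consists of the empty word, and $B(b)=\emptyset$. For $h\geq1$:
\begin{description}
\item[-] An element of $\mathcal A_h$ is a tuple $a=(y,(a_j)_{j\in Q})$ with $y\in Y'$ and all $a_j\in\mathcal A_{h-1}$.
\item[-] An element of $\mathcal B_h$ is a tuple $b=(x,(b_j)_{j\in Q})$ with $x\in X$, where $b_j\in\mathcal B_{h-1}$ for $j\in T_x$ and $b_j\in\mathcal A_{h-1}$ for $j\notin T_x$.
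\end{description}
Writing $jS$ for the words of $S$ prefixed by $j$, set
\[
A(a)=\bigcup_{j\in\widehat V_y}jA(a_j),\qquad
B(b)=\bigcup_{j\in T_x}jB(b_j)\ \cup\bigcup_{j\notin T_x}jA(b_j).
\]
By induction, $A(a)$ gives the root input $\widehat V_y$ and value $1$, while $B(b)$ gives it input $Q\setminus T_x$ and value $0$. In both cases all inputs in the tree are admissible; a subtree with no selected leaf has only empty inputs. Hence, for $h=D$, the sets $A(a)$ are qualified and the sets $B(b)$ are forbidden. Moreover, $|\mathcal A_h|=|\mathcal B_h|=s_h$, where $s_0=1$ and $s_h=|X|s_{h-1}^m$.

Define $M_0=(1)$ and
\[
M_h(a,b)=M(y,x)\prod_{j\in T_x}M_{h-1}(a_j,b_j)\prod_{j\notin T_x}[\![a_j=b_j]\!].
\]
Thus $M_h$ is the product of $M\otimes I$ and a block diagonal matrix with one block for each $x$. Each block is a tensor product of $N$ copies of $M_{h-1}$ and $m-N$ identity matrices. It follows inductively that
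\begin{equation}\label{eq:inverse}
W_hM_h=\kappa^{1+N+\dots+N^{h-1}}I
\end{equation}
for a suitable matrix $W_h$.

We claim that $\rk M_h^{w}\leq\eta^hs_h$ for every word $w$ of length $h$. This is clear for $h=0$. Write $w=jw'$ and suppose that $w\in A(a)\setminus B(b)$. If $j\notin T_x$, then $w'\in A(a_j)\setminus A(b_j)$. So $a_j\neq b_j$ and $M_h(a,b)=0$. In particular, $M_h^w=0$ if $j\notin P$. On the remaining columns, those with $j\in T_x$, we have
\[
M_h^w(a,b)=M^j(y,x)\,M_{h-1}^{w'}(a_j,b_j)\,F\bigl((a_i)_{i\neq j},b\bigr),
\]
where $F$ collects the other factors. The matrix $F$ has $s_{h-1}^{m-1}$ rows, so
\[
\rk M_h^w\leq\eta|X|\cdot\eta^{h-1}s_{h-1}\cdot s_{h-1}^{m-1}=\eta^hs_h.
\]
This proves the claim. Proposition \ref{prop:rank} and (\ref{eq:inverse}) finish the proof.
\end{proof}

Lemmas \ref{lem:upper} and \ref{lem:lower} together give the method in its general form.

\begin{thm}\label{thm:method}
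Let $\Phi$ be an unsatisfiable Boolean system with $\nu\geq1$ variables and $N$ constraints. Let $r\geq\nu$ and $D\geq1$. The access structure $\Gamma_D(\Phi,r)$ has $\bigl(2\sum_cr^{|E_c|}\bigr)^D$ participants and the following properties.
\begin{description}
\item[-] Over every field on which $\Phi$ has a local refutation, it has a linear scheme with $d=1$ and shares of at most $2^{D+1}(r+1)^\nu$ symbols.
\item[-] If $\Phi$ has a design over $\R$ of degree $\Delta$ and mass $\kappa$, with $\kappa^{1+N+\dots+N^{D-1}}\neq0$ in $\R$, then every linear scheme for it over $\R$ has $\sum_j\ell_j\geq(r/\nu)^{\Delta D}d$.
\end{description}
\end{thm}

\section{Examples and applications}

Let $\Lambda$ be a commutative ring and $L$ a positive integer. Consider the directed graph whose vertices are the $N=\binom{L+3}{3}$ points $v\in\Z_{\geq0}^3$ with $|v|=v_1+v_2+v_3\leq L$. A vertex with $|v|=L$ is a \emph{sink}. Every other vertex $v$ has edges to $v+e_1$, $v+e_2$ and $v+e_3$, where the $e_i$ are the unit vectors. Let $N'<N$ be the number of vertices that are not sinks.

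The system $\Phi_L(\Lambda)$ has a variable with values in $\Lambda$ for each edge, called its \emph{flow}. It has one constraint for each vertex $v$, including the sinks:
\begin{equation}\label{eq:flow}
[\![v=0]\!]+\operatorname{inflow}(v)-\operatorname{outflow}(v)=0.
\end{equation}
Each constraint involves at most six variables. The left sides add up to $1$, so \emph{every unital ring homomorphism $\Lambda\to\F$ gives a local refutation over $\F$}.

To find designs, we first treat a single vertex. A \emph{splitting rule of mass $\kappa$} over $\R$ is a finitely supported integer-valued function $\mu$ on $\{\pi\in\Lambda^3:\pi_1+\pi_2+\pi_3=1\}$, with sum $\kappa$, such that
\begin{equation}\label{eq:split}
\sum_\pi\mu(\pi)f(\pi_i)=\kappa f(0)\qquad\text{for all }f:\Lambda\to\R\text{ and }i=1,2,3.
\end{equation}

\begin{lem}\label{lem:split}
Let $t\geq2$, $1\leq\kappa\leq t$ and $k\geq0$ be integers. Suppose that $a_0,\dots,a_k\in\Lambda$ satisfy $a_0=\kappa\cdot1$ and $a_{i-1}=ta_i$. There is a function $\mu$, supported on at most $4t(k+1)$ triples, that is a splitting rule of mass $\kappa$ over every $\R$ in which $t^k=0$. If $a_k=0$, it is such a rule over every $\R$.
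\end{lem}
\begin{proof}
We write finitely supported functions as formal sums of points, and put $\langle a\rangle=[a]-[0]$. The combination
\[
\rho(a,b)=[a+b,0,1-a-b]-[a,b,1-a-b]+[0,b,1-b]-[b,0,1-b]
\]
has first marginal $\langle a+b\rangle-\langle a\rangle-\langle b\rangle$, and its other two marginals are zero. Thus $\tau_s(a)=\sum_{j=1}^{s-1}\rho(ja,a)$ has first marginal $\langle sa\rangle-s\langle a\rangle$. Take
\[
\mu=\kappa[1,0,0]+\tau_\kappa(1)-\sum_{i=1}^kt^{i-1}\tau_t(a_i).
\]
Its three marginals are $\kappa[0]+t^k\langle a_k\rangle$, $\kappa[0]$ and $\kappa[0]$.
\end{proof}

The merging of simplices in the next proof is borrowed from the analysis of Toom's majority rule \cite{Toom,GR}.

\begin{lem}\label{lem:design}
Let $\mu$ be a splitting rule of mass $\kappa$ over $\R$. Then $\Phi_L(\Lambda)$ has a design over $\R$ of degree $L$ and mass $\kappa^{N'}$. The design depends only on $\mu$ and $L$, and its support has at most $|\operatorname{supp}\mu|^{N'}$ elements.
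\end{lem}
\begin{proof}
Choose a triple $\pi^v\in\Lambda^3$ at each vertex that is not a sink. These choices define a flow: the edge from $v$ to $v+e_i$ carries $q_v\pi^v_i$, where $q_0=1$ and $q_v=\operatorname{inflow}(v)$ otherwise. Give the choices the weight $\prod_v\mu(\pi^v)$, and let $\psi$ assign to each flow the total weight of the choices producing it. The statements about mass and support are immediate.

On the support of $\psi$, only constraints at sinks can fail. So let $c$ be a sink. Let $f$ depend on the edges entering $c$ and fewer than $L$ other edges, and vanish when $\operatorname{inflow}(c)=0$. The heads of these edges form a set $S$ with $c\in S$ and $|S|\leq L$.

For $a\in\Z_{\geq0}^3$ and $|a|\leq b\leq L$, consider the simplex and its enlargement
\[
\Sigma(a,b)=\{v\geq a:|v|\leq b\},\qquad \Sigma^+(a,b)=\{v\geq a:|v|\leq b+1\},
\]
where vectors are compared coordinatewise. Define its \emph{size} as $b+1-|a|$. Start with the points of $S$, regarded as simplices of size $1$. Whenever two enlargements $\Sigma^+(a,b)$ and $\Sigma^+(a',b')$ meet, replace the two simplices by $\Sigma(a\wedge a',\max(b,b'))$, which contains both. Since
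\[
|a\vee a'|\leq\min(b,b')+1\quad\text{and}\quad|a\wedge a'|=|a|+|a'|-|a\vee a'|,
\]
the total size does not increase. We end with simplices of total size at most $L$ whose enlargements are disjoint. Their union $U$ contains $S$ and has two properties.
\begin{description}
\item[(a)] A vertex outside $U$ has at most one successor in $U$. Indeed, if two successors $v+e_i$ and $v+e_j$ lie in one simplex, then so does their minimum $v$. If they lay in different simplices, $v+e_i+e_j$ would belong to both enlargements.
\item[(b)] No directed path inside $U$ joins $0$ to a sink. Indeed, no edge joins different simplices, and a simplex containing $0$ and a sink has size $L+1$.
\end{description}

Now compute the weighted sum of $f$. Treat the vertices $v\notin U$ that are not sinks in order of decreasing $|v|$. We claim that summation over $\pi^v$ can be replaced by setting $\pi^v=(0,0,0)$ and multiplying by $\kappa$. When $v$ is treated, its successors outside $U$ send nothing onward. Since $f$ reads only edges with heads in $U$, property (a) shows that $f$ depends on at most one coordinate of $\pi^v$. So the claim follows from (\ref{eq:split}).

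After all these replacements, no vertex outside $U$ sends any flow. By (b), the inflow at $c$ is zero, and $f$ vanishes.
\end{proof}

\begin{thm}\label{thm:main}
For every sufficiently large $L$, there is an integer $n=n(L)$, tending to infinity with $L$, with the following property. Let $2\leq t\leq L$, and let $p\leq L$ be prime. There are access structures $\mathcal F_{t,L}$, $\mathcal N_{t,L}$ and $\mathcal Z_{p,L}$ on $n$ participants that satisfy the bounds below over the rings in this table.
\begin{center}
\begin{tabular}{c|l|l}
 & upper bound & lower bound\\ \hline
$\mathcal F_{t,L}$ & all $\F$ with $\ch\F\mid t$ & all $\F$ with $\ch\F\nmid t$\\
$\mathcal N_{t,L}$ & all $\F$ with $\ch\F\nmid t$ & all $\F$ with $\ch\F\mid t$\\
$\mathcal Z_{p,L}$ & all fields & $\Z$, and $\Z/p^k$ for some $k=n^{o(1)}$
\end{tabular}
\end{center}
\begin{description}
\item[-] Upper bound: there is a linear scheme with $d=1$ and all $\ell_j\leq n^{3/\log L}$.
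\item[-] Lower bound: every linear scheme has $\sum_j\ell_j\geq n^{L/122}d$, and has information ratio at least $n^{(\log n)^{1/10}}$.
\end{description}
\end{thm}
\begin{proof}
Put $D=N\lceil\log L\rceil$. Apply Lemma \ref{lem:split} to the following data, taking $t=p$ in the third case.
\begin{center}
\begin{tabular}{c|c|c|c|c}
 & $\Lambda$ & $\kappa$ & $k$ & $a_i$\\ \hline
$\mathcal F_{t,L}$ & $\Z/t$ & $t$ & $0$ & $0$\\
$\mathcal N_{t,L}$ & $\Z[1/t]$ & $1$ & $1$ & $t^{-i}$\\
$\mathcal Z_{p,L}$ & $\Z/p\times\Z[1/p]$ & $p$ & $N^{D+1}$ & $(0,p^{1-i})$
\end{tabular}
\end{center}
In each case, $\Lambda$ maps to all the fields listed for the upper bound. Hence $\Phi_L(\Lambda)$ has a local refutation over each of them.

In the first two cases, let $\R$ be any field listed for the lower bound. In the third case, let $\R=\Z/p^k$; the bound over $\Z$ will follow by reduction. Lemmas \ref{lem:split} and \ref{lem:design} give a design over $\R$ of degree $L$ and mass $\kappa^{N'}$. In each case, the same integer-valued design works for all these choices of $\R$. Furthermore,
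\[
\kappa^{N'(1+N+\dots+N^{D-1})}\neq0\quad\text{in }\R.
\]
In the first two cases this holds because $\kappa$ is a unit. In the third, the exponent is at most $2N^D<k$.

For large $L$ we have $4t(k+1)\leq N^{D+2}$. So the support of the design has at most $2^u$ elements, where $u=\lceil N(D+2)\log N\rceil$. Lemma \ref{lem:bits} gives a Boolean system $\Phi'$ with $N$ constraints and $\nu=30uN'$ variables. It has local refutations over the same fields, and a design of degree $uL$ with the same mass. Our access structure is $\Gamma_D(\Phi',r)$ with $r=\nu^2$.

Every constraint of $\Phi'$ has at most $60u$ variables, and the one at the vertex $0$ has $30u$. Since $2N\leq r$, the number $n$ of participants, which depends only on $L$, satisfies
\[
r^{30uD}\leq n\leq r^{61uD}.
\]
By Theorem \ref{thm:method}, the shares in the upper bound have size at most
\[
2^{D+1}(r+1)^\nu\leq r^{3\nu}\leq r^{90uN}\leq n^{3N/D}\leq n^{3/\log L}.
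\]
By the same theorem, every linear scheme over $\R$ satisfies
\[
\frac1d\sum_j\ell_j\geq(r/\nu)^{uLD}=r^{uLD/2}\geq n^{L/122}.
\]
Its ratio is therefore at least $n^{L/122-1}$. Since $\log n=O(L^9\log^4L)$, we have $L/122-1\geq(\log n)^{1/10}$ for large $L$. Finally, $N^{D+1}\leq2^u\leq n^{1/D}$, so $k=n^{o(1)}$.
\end{proof}

\begin{cor}
For every set $\Pi$ of primes, there is a sequence of access structures, with $n\to\infty$ participants, such that the following holds. In characteristic zero and in all characteristics in $\Pi$, they have linear schemes of ratio $n^{o(1)}$, uniformly in the field. In each prime characteristic outside $\Pi$, all but finitely many of them require linear information ratio at least $n^{(\log n)^{1/10}}$.
\end{cor}
\begin{proof}
If $\Pi$ contains all primes, take $\mathcal Z_{2,L}$. Otherwise, list the primes outside $\Pi$ in increasing order. Let $t$ be the largest product of an initial segment of this list that is at most $L$, and take $\mathcal N_{t,L}$.
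\end{proof}

We next state the bounds as rank inequalities of the kind considered in \cite{Pena}. For subspaces $C$ and $A_j$ of a finite dimensional vector space, write $A_S=\sum_{j\in S}A_j$, $\mathrm H(C)=\dim C$, $\mathrm I(C;A_S)=\dim(C\cap A_S)$ and $\mathrm H(C\mid A_S)=\mathrm H(C)-\mathrm I(C;A_S)$.

\begin{cor}
With the notation of Theorem \ref{thm:main}, consider the inequality
\[
\mathrm H(C)\leq n^{-L/122}\sum_j\mathrm H(A_j)+\sum_{S\in\Gamma}\mathrm H(C\mid A_S)+\sum_{S\notin\Gamma}\mathrm I(C;A_S).
\]
For $\Gamma=\mathcal F_{t,L}$ it holds whenever $\ch\F\nmid t$, and for $\Gamma=\mathcal N_{t,L}$ it holds whenever $\ch\F\mid t$. Over each of the remaining fields, the left side can exceed the right side by a factor of $n^{(\log n)^{1/10}}$.
\end{cor}
\begin{proof}
We delete vectors as in \cite{BKL,Pena}. Begin with $C\cap\bigcap_{S\in\Gamma}A_S$. For each $S\notin\Gamma$ in turn, replace the current space by a complement in it of its intersection with $A_S$. The resulting space $C'$ has codimension in $C$ at most the sum of the last two sums in the inequality. If $C'\neq0$, bases of $C'$ and of the $A_j$ are the rows of a linear scheme for $\Gamma$. The lower bound of Theorem \ref{thm:main} then gives the inequality. Over the remaining fields, the row spaces of the efficient scheme make the left side $1$ and the right side at most $n^{2-L/122}$. For large $L$ we have $L/122-2\geq(\log n)^{1/10}$.
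\end{proof}

For partial access structures the tree is unnecessary, and the gap becomes exponential.

\begin{thm}\label{thm:partial}
For infinitely many $n$, there is a partial access structure on $n$ participants with the following properties. Over every field, it has a linear scheme in which the secret and each share are one symbol. Over $\Z$, and already over $\Z/2^k$ for some $k\leq n$, every linear scheme for it has information ratio at least $2^{n^{1/150}}$.
\end{thm}
\begin{proof}
Use $\Lambda=\Z/2\times\Z[1/2]$, $t=\kappa=2$, $k=N$ and $a_i=(0,2^{1-i})$ in Lemmas \ref{lem:split} and \ref{lem:design}. We obtain a design $\psi$ over $\Z/2^k$ of degree $L$ and mass $2^{N'}\neq0$. In the support of the splitting rule, the second components of all entries lie in $2^{-k}\Z\cap[-2,2]$. The total absolute flow in the second component therefore grows by a factor of at most $6$ per layer. So each edge value $(\alpha_e,\beta_e)$ on the support of $\psi$ can be written with
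\[
2^{kL}\beta_e=\sum_{i=0}^{w-1}2^iz_{e,i},\qquad z_{e,i}\in\{-1,0,1\},\qquad w=(k+3)L.
\]

Define a Boolean system as follows. Use one bit for each $\alpha_e$, and represent each digit $z_{e,i}$ as a difference of two bits. For each vertex $v$ and $0<i<w$, use four bits for a carry $\gamma_{v,i}\in\{-8,\dots,7\}$. Put $\gamma_{v,0}=\gamma_{v,w}=0$ and
\[
\sigma_{v,i}=[\![v=0,\ i=kL]\!]+\sum_{e\text{ entering }v}z_{e,i}-\sum_{e\text{ leaving }v}z_{e,i}.
\]
The constraints at $v$ are equation (\ref{eq:flow}) modulo $2$ for the $\alpha_e$, together with the integer equations
\begin{equation}\label{eq:carry}
\sigma_{v,i}+\gamma_{v,i}-2\gamma_{v,i+1}=0\qquad(0\leq i<w).
\end{equation}
There are $\nu=O(L^7)$ variables and $O(L^7)$ constraints, each involving at most $20$ bits. In characteristic $2$, the equations for the $\alpha_e$ give a local refutation. In any other characteristic, the left sides of (\ref{eq:carry}), multiplied by $2^{i-kL}$, add up to $1$ and give a local refutation.

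Encode each flow in the support of $\psi$ using a fixed digit expansion for each value. At a vertex satisfying (\ref{eq:flow}), use the carries determined by (\ref{eq:carry}). They are integers of absolute value at most $6$, because $|\sigma_{v,i}|\leq6$. At the other vertices, use zero carries. Each bit is now a function of at most six edge values. A constraint at $v$ depends only on the edges at $v$, and can fail only if (\ref{eq:flow}) fails there. Hence the image of $\psi$ is a design of degree $\lceil L/6\rceil$ with the same mass.

Apply Lemma \ref{lem:lift} to this system with $r=2\nu$. It gives a partial access structure with $k\leq n=O(L^{147})$ participants and the required schemes over all fields. By Proposition \ref{prop:rank}, every linear scheme over $\Z/2^k$ has ratio at least $2^{L/6}/n$. This exceeds $2^{n^{1/150}}$ for large $L$.
\end{proof}

\begin{rem}
The exponent $k$ must be unbounded in these results, by a standard Hensel-type argument. Take a scheme over $\mathrm{GF}(p)$ with $d=1$ and total size $s=\sum_j\ell_j$, and lift its entries to $\Z$. The numbers $F_j(A,B)=U_j(A)G_jK(B)$, with zero factors $U_j(A)$ and $G_jK(B)$ lifted to zero, have sum $F\equiv1\pmod p$. Entrywise,
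\[
\sum_jF_j\sum_{i=0}^{k-1}(1-F)^i=1-(1-F)^k\equiv1\pmod{p^k}.
\]
The term $j$ has rank at most $\ell_j(s+1)^{k-1}$ and is supported on the pairs with $j\in A\setminus B$. Factor it on this support, use its row factors as $G_j$, and let $G_0$ be the row of ones. This is a scheme over $\Z/p^k$ of total size at most $(s+1)^k$.
\end{rem}

\end{document}
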